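# Conformity in hindsight policy gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hindsight policy gradients use importance sampling to let every goal learn from trajectories collected for other goals. One of the two standard estimators is unbiased, and both are consistent. We ask which policy they eventually produce. We prove that both can make a goal abandon its best route for a worse route that other goals use, even with tabular softmax policies in deterministic environments. For the weighted estimator, this happens almost surely for every batch size, constant learning rate, and initialization. With two goals, the optimal policy is first learned and then lost, after a number of updates proportional to the batch size. With one decision and $K$ equiprobable goals, every limit retains a fraction $1/K$ of the optimal return, and this is sharp. With several decisions, the retained fraction can be exponentially small. Finally, the unbiased estimator converges in probability to the worse route, although the expected log-odds of the better route increase at every update.

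## 1 Introduction

An agent that pursues different goals across episodes may evaluate each trajectory under goals that it did not intend to reach. This capacity is called *hindsight* (Andrychowicz et al., 2017). Rauber et al. (2019) brought it to policy gradient methods through two importance sampling estimators. Their *per-decision* estimator is unbiased. Their *weighted* estimator normalizes likelihood ratios across a batch, is consistent, and underlies their experiments.

These guarantees concern a fixed policy. During training, however, the policy for each goal is also the sampling distribution for every other goal. Consider an agent that reaches one city by a long road, which happens to pass through a second city. The second city also has a shortcut. As the agent masters the first goal, it stops trying the shortcut in those episodes. The second goal then learns about the road from every episode, but about the shortcut almost exclusively from its own. Does importance sampling compensate for this imbalance in the long run?

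We show that it does not, whatever the batch size. The estimators behave as if the return of a route were multiplied by the total probability of the goals that use it. We call this effect *conformity*, and determine when it occurs and how much it can cost.

Without hindsight, tabular softmax REINFORCE converges to an optimal policy for every constant learning rate (Mei et al., 2024; Robertson et al., 2025). Sampled *natural* policy gradients may commit to a suboptimal action with positive probability (Chung et al., 2021; Mei et al., 2021). In comparison, the failure that we establish for the unbiased estimator concerns the ordinary gradient and has probability tending to one.

Relabeling without importance sampling can be suboptimal (Eysenbach et al., 2022; Štrupl et al., 2022). Blier and Ollivier (2021) show that hindsight experience replay overestimates lucky outcomes in stochastic environments, and remark that hindsight policy gradients suffer from a similar bias. Conformity requires neither stochastic transitions nor a biased estimator.

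Truncated likelihood ratios are also known to change the target of learning (Espeholt et al., 2018). Closest to our mechanism, Kim and Barke (2026) interpret omitted or truncated corrections as a reweighting of rewards. They also show in simulations that exact correction can fail when a good outcome is undersampled, and that larger batches alleviate this failure. In our setting, training itself creates the undersampling, and no fixed batch size prevents it.

## 2 Preliminaries

An episode lasts $T$ time steps and has a goal $g\in\{1,\dots,K\}$ drawn with probability $p_g>0$. States and actions are finite, states include the time step, and neither the initial state nor the transitions depend on the goal. Rewards $r(s,g)\ge0$ are known. We assume that $\sum_t\max_{s_t}r(s_t,g)\le1$, which only rescales the learning rate.

The policy is $\pi_g(a\mid s)\propto\exp\theta_g(s,a)$. A *decision state* is a state with more than one action. Each update uses a batch of $N$ independent episodes with original goals $G^1,\dots,G^N$. Let

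$$w^g_{i,t}=\prod_{k<t}\frac{\pi_g(A^i_k\mid S^i_k)}{\pi_{G^i}(A^i_k\mid S^i_k)}.$$

For a constant learning rate $\alpha>0$ and $\beta_g=\alpha p_g$, the update is

$$\Delta\theta_g=\beta_g\sum_{i=1}^N\sum_{t<T}\nabla\log\pi_g(A^i_t\mid S^i_t)\sum_{t'>t}\omega^g_{i,t'}\,r(S^i_{t'},g).\tag{1}$$

The *unbiased estimator* has $\omega^g_{i,t}=w^g_{i,t}/N$, and the *weighted estimator* has $\omega^g_{i,t}=w^g_{i,t}/\sum_jw^g_{j,t}$. These are the estimators in Theorems 5.1 and 5.2 of Rauber et al. (2019).

Batch $n\ge0$ takes $\theta^n$ to $\theta^{n+1}$, and $\mathbb E_n$ denotes expectation given the earlier batches. We often omit $n$. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they may depend on the environment, $\alpha$, $N$, and $\theta^0$.

## 3 Weighted hindsight with one decision

This section studies the weighted estimator when a fixed initial state is the only decision state. Appendix A contains the proofs.

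We call the initial actions *routes*, and let $R_g(a)$ denote the expected return that follows route $a$ under goal $g$. Let $\mu(a)=\sum_hp_h\pi_h(a)$, and let $q_g(a)$ be the expected total weight that goal $g$ assigns to episodes on route $a$. An unbiased estimator would have $q_g=\pi_g$. The following lemma specializes the familiar marginal law of sampling-importance-resampling.

**Lemma 3.1.** *Let $\varphi_g(w)=N\,\mathbb E[1/(w+W)]$, where $W$ is the sum of the likelihood ratios of $N-1$ episodes under goal $g$. Then*

$$q_g(a)=\pi_g(a)\sum_hp_h\,\varphi_g\!\left(\frac{\pi_g(a)}{\pi_h(a)}\right).$$

*Moreover, $1\le\varphi_g(1)\le N$, $\ \mu(a)^N\le q_g(a)\le N\mu(a)$, and*

$$\varphi_g(1)\pi_g(a)\Big[p_g+\sum_{h\ne g}p_h\pi_h(a)\Big]\le q_g(a)\le\varphi_g(1)p_g\pi_g(a)+N\sum_{h\ne g}p_h\pi_h(a).\tag{2}$$

Once the other goals abandon a route, the last term vanishes. The route is then discounted by a factor of at most $p_g$ relative to a route that they all use.

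In a *corridor environment*, one route $b$ has $R_g(b)>0$ for every goal. Every other route has positive return for exactly one goal, and is called its *shortcut*. Each goal has at most one shortcut, and goal 1 has none. The next result shows that conformity can spread from this goal to all the others.

**Theorem 3.1 (Conformity).** *Suppose that every goal $k$ with a shortcut $a_k$ in a corridor environment satisfies*

$$p_kR_k(a_k)<(p_1+\dots+p_k)\,R_k(b).\tag{3}$$

*For every $N$, $\alpha$, and $\theta^0$, the weighted estimator gives $\pi^n_g(b)\to1$ almost surely for every $g$.*

For example, let the goals be $K\ge2$ equiprobable positions, and let $T=K^2+1$. As in Rauber et al. (2019), let arrival at time $t$ earn $T-t+1$ (before rescaling). Each shortcut reaches its position in one step and then ends. The corridor reaches position 1 in one step, and passes position $k\ge2$ when the reward is $\lfloor K^2/k\rfloor+1$. This environment is deterministic, and every goal is one step from the start. Nevertheless, (3) holds, and the limit earns at most a fraction $(2+\log K)/K$ of the optimal return.

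A *fork* is a corridor environment with two goals, in which goal 2 has a shortcut $a$. Consistency ensures that large batches initially follow the true gradient. The next result determines how long this protection lasts.

**Theorem 3.2 (Learning and forgetting).** *Consider a fork with $p_2R_2(a)<R_2(b)<R_2(a)$. Fix $\alpha$, $\theta^0$, and $\delta\in(0,1/2)$. There are $n_0,c,C$, independent of $N$, such that the following holds for the weighted estimator and all large $N$. With probability at least $1-\delta$,*

$$\pi_2^n(a)\ge1-\delta\ \text{ for all }n\in[n_0,cN],\qquad\pi_2^n(a)\le\delta\ \text{ for some }n\in[cN,CN].$$

The damage is limited by the fact that each goal still learns from its own episodes.

**Theorem 3.3 (Price of conformity).** *Consider the weighted estimator in any environment with one decision, with any $N$, $\alpha$, and $\theta^0$. Almost surely, if $\pi^n$ converges to some $\pi^\infty$, then every goal satisfies*

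$$\sum_a\pi^\infty_g(a)R_g(a)\ge p_g\max_aR_g(a).$$

Every limit therefore retains a fraction $\min_gp_g$ of the optimal expected return. This is sharp for every goal distribution with $K\ge2$ and every batch size. Indeed, let goal $K$ be the least likely, and give it $R_K(a_K)=1$ and $R_K(b)=p_K+\zeta$. Give the other goals no shortcut and $R_g(b)=\zeta$. Theorem 3.1 applies, and the retained fraction tends to $p_K$ as $\zeta\to0$.

## 4 Weighted hindsight with several decisions

This section allows any horizon and any number of goals, with two actions $a$ and $b$ at each decision state. Appendix B contains the proofs.

We say that training reaches *consensus* if $\pi^n_g(b\mid s)\to1$ for every goal and decision state. Since the labels are arbitrary, always choosing $b$ represents any deterministic policy that ignores the goal. Let $Q_g$ denote the action values of this policy, and $\nu(s)$ its probability of visiting $s$. Assume that $\nu(s)>0$ and $Q_g(s,b)>0$ for every goal and decision state. Define

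$$\rho_g(s)=\frac{Q_g(s,a)}{Q_g(s,b)},\qquad\kappa=\max_s\ \max_{\mathcal C\ne\emptyset}\ \Big(\sum_{g\in\mathcal C}p_g\Big)\min_{g\in\mathcal C}\rho_g(s),$$

where $\mathcal C$ ranges over sets of goals. For large batches, the next result identifies $\kappa=1$ as the threshold for consensus.

**Theorem 4.1 (Consensus threshold).** *The following hold for the weighted estimator and every $\theta^0$.*

1. *If $\kappa<1-1/N$, consensus has positive probability for every $\alpha$.*
2. *If $\kappa>1$, consensus has probability zero whenever $\alpha/N$ is below a positive constant that depends only on the environment.*
3. *If $N=1$ and $\sum_gp_g\rho_g(s)>1$ for some $s$, consensus has probability zero for every $\alpha$.*

Always choosing $b$ is optimal exactly when the *largest* ratio $\rho_g(s)$ is at most one. The threshold instead involves the *weak $L^1$ norm* of these ratios across goals, which is at most their mean. Consequently, increasing the batch size can create a suboptimal limit. Consider one decision and four equiprobable goals with $\rho_k=1.95/k$. The mean ratio exceeds one, while $\kappa<1/2$. Consensus is impossible for $N=1$, but has positive probability for every $N\ge2$.

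The losses at successive decisions can multiply, so Theorem 3.3 does not extend to this setting.

**Theorem 4.2 (Exponential loss).** *Fix $H\ge1$, $u\in(1/2,1)$, and $\alpha_{\max}>0$. There is an environment with two equiprobable goals, $H$ decision states, and a constant reward for reaching the goal, with the following properties. An optimal policy reaches goal 2 with probability one. For every $N\ge2$, $\alpha\le\alpha_{\max}$, and $\theta^0$, the probability of reaching goal 2 converges almost surely to $u^H$ under the weighted estimator.*

## 5 Unbiased hindsight

This section shows that removing the bias does not remove conformity. Appendix C contains the proof.

**Theorem 5.1 (Conformity without bias).** *Consider the unbiased estimator in a deterministic fork, with any $N$, $\alpha$, and $\theta^0$.*

1. *If $p_2R_2(a)>R_2(b)$, then $\pi^n_2(a)\to1$ almost surely.*
2. *If $p_2R_2(a)<R_2(b)$, then $\pi^n_2(a)\to0$ in probability.*

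The threshold is the one in (3). When $p_2R_2(a)<R_2(b)<R_2(a)$, the log-odds of the shortcut form a submartingale that tends to $-\infty$ in probability. In the same fork, the estimator without hindsight converges to the shortcut almost surely (App. C.1).

Informally, the missing credit for the shortcut arrives in rare jumps, when goal 1 takes it by accident. A long wait between jumps moves goal 2 to the corridor. Undoing this move at the $j$-th jump requires a jump of order $j$. We show that its probability is $O(1/(j\log j))$, which is small enough for goal 2 to be on the corridor at any given late time with high probability.

## 6 Conclusion

Hindsight policy gradients can learn an optimal policy and then lose it because other goals are being learned successfully. Neither consistency nor unbiasedness prevents this. For the weighted estimator, we obtained the exact worst-case loss of a limit with one decision, the order of the forgetting time in a fork, and the large-batch threshold for consensus with binary decisions.

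These results concern update (1) with tabular policies and constant learning rates. They do not cover the neural networks, adaptive optimizer, baselines, or early termination in the experiments of Rauber et al. (2019), and they are compatible with the early gains reported there. Theorem 5.1 provides no rate, and its effect may be very slow.

Future work could characterize limits in which several groups of goals use different routes. It could also study likelihood ratios whose denominator is the mixture over goals, as in the balance heuristic of Veach and Guibas (1995). Such ratios are bounded by $1/p_g$ without introducing bias.

## A Weighted hindsight with one decision

This appendix proves the results of Section 3. Appendix D collects the probabilistic tools used throughout.

For a state $s$ at time $t$, let

$$U_g(s,a)=\sum_i\mathbf 1\{S^i_t=s,A^i_t=a\}\sum_{t'>t}\omega^g_{i,t'}\,r(S^i_{t'},g),\qquad U_g(s)=\sum_aU_g(s,a).$$

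Update (1) becomes

$$\Delta\theta_g(s,a)=\beta_g\,[\,U_g(s,a)-\pi_g(a\mid s)U_g(s)\,].\tag{4}$$

As in the analysis of exact softmax gradients (Agarwal et al., 2021), the sum $\sum_a\theta_g(s,a)$ is conserved. For the weighted estimator, $U_g(s)\le1$.

In this appendix we omit $s$, and also the goal when it is fixed. The weights depend only on original goals and routes, so $\mathbb E_nU(a)=q(a)R(a)$. We write $Z=\sum_ae^{\theta(a)}$.

### A.1 Lemma 3.1

*Proof.* An episode has original goal $h$ and route $a$ with probability $p_h\pi_h(a)$. Its weight is then $w/(w+W)$, where $w=\pi_g(a)/\pi_h(a)$ and $W$ is independent of the episode. Summing over $h$ and the $N$ episodes gives the identity.

Since $\mathbb EW=N-1$, Jensen's inequality gives $\varphi_g(1)\ge1$. The function $\varphi_g$ is decreasing, while $w\varphi_g(w)$ is nondecreasing and at most $N$. Therefore,

$$\pi_h(a)\varphi_g(1)\le\varphi_g\!\left(\frac1{\pi_h(a)}\right)\le\varphi_g\!\left(\frac{\pi_g(a)}{\pi_h(a)}\right)\le N\frac{\pi_h(a)}{\pi_g(a)},$$

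which gives (2). Finally, the total weight on $a$ is one if every episode takes $a$, and zero if none does. ∎

### A.2 Theorem 3.1

The cascade below resembles the harmonic example for cost sharing of Anshelevich et al. (2008).

*Proof.* Call a bounded nonnegative process $d_n$ *negligible* if $\sum_nd_n^{1+\varepsilon}<\infty$ almost surely for every $\varepsilon>0$. It suffices to check small $\varepsilon$, and finite sums of negligible processes are negligible. Constants may depend on $\varepsilon$.

*Routes without reward.* Fix a goal and a route $a'$ with $R(a')=0$. Then $\Delta\theta(a')=-\beta\pi(a')U\le0$. By conservation, the sum of the logits of rewarding routes never decreases. Hence $Z\ge c$, and the total probability of the rewarding routes is at least $c$. By (2), $\mathbb E_nU\ge c$. It follows that

$$\mathbb E_n\Delta e^{\varepsilon\theta(a')}\le-c\,e^{\varepsilon\theta(a')}\pi(a')\le-c\,\pi(a')^{1+\varepsilon}.$$

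By Lemma D.1, $\pi(a')$ is negligible.

*Induction over goals.* We show that $1-\pi_k(b)$ is negligible, assuming this for all $h<k$. The previous step settles goals without a shortcut, including goal 1. Otherwise, let $x=\pi_k(a_k)$, $y=\pi_k(b)$, $z=1-x-y$, and $X=\log(x/y)$. By (4), $\Delta X=I-D$, where

$$I=\beta(2y+z)U(a_k),\qquad D=\beta(2x+z)U(b).$$

The process

$$d=z+\sum_{h\ne k}\pi_h(a_k)+\sum_{h<k}(1-\pi_h(b))$$

is negligible. By (2),

$$\mathbb E_nI\le2\beta\varphi(1)\,xy\,p_kR_k(a_k)+Cd,$$

$$\mathbb E_nD\ge2\beta\varphi(1)\,xy\,(p_1+\dots+p_k)R_k(b)-Cd.$$

Thus (3) gives $\mathbb E_nI\le(1-\delta)\mathbb E_nD+Cd$ for some $\delta>0$. When $d\le1/2$, we also have $q(b)\ge(p_1/2)^N$, and so $\mathbb E_nD\ge cx$. Lemma D.3(a) then gives

$$\mathbb E_n\Delta e^{\varepsilon X}\le(x/y)^\varepsilon(-c_0x+C_0d).$$

If $x\ge2C_0d/c_0$, the right side is at most $-c_0x^{1+\varepsilon}/2$. Otherwise, provided $d$ is small, $y\ge1/2$, and both the right side and $x^{1+\varepsilon}$ are at most $Cd^{1+\varepsilon}$. Since $d_n\to0$, for all large $n$,

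$$\mathbb E_n\Delta e^{\varepsilon X}\le-c\,x^{1+\varepsilon}+Cd^{1+\varepsilon}.$$

By Lemma D.1, $x$ is negligible. So is $1-y=x+z$. ∎

### A.3 Theorem 3.2

*Proof.* Constants in this proof do not depend on $N$. Let $x=\pi_2(a)$, $y=\pi_1(a)$, and

$$X=\log\frac x{1-x},\qquad\Lambda=\log\frac{1-y}y.\tag{5}$$

Then $\Delta\Lambda=2\beta_1yU_1(b)\ge0$. Also $\Delta X=I-D$, where $I=2\beta_2(1-x)U_2(a)$ and $D=2\beta_2xU_2(b)$.

Both $e^X$ and $e^\Lambda$ increase by at most $C$ per update, so

$$\min(y_n,1-x_n)\ge c/(n+1).\tag{6}$$

Moreover, $\Delta e^\Lambda\ge c\,U_1(b)$, and $\mathbb E_nU_1(b)\ge c$ by (2). By Azuma's inequality, $y_n\le C/n$ with probability at least $1-e^{-cn}$.

*Learning.* For fixed $n$, the parameters lie in a compact set on which the likelihood ratios are bounded. As $N\to\infty$, Chebyshev's inequality and induction show that $X_n$ converges in probability to the $n$-th iterate of

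$$X\mapsto X+2\beta_2x(1-x)(R_2(a)-R_2(b)).$$

These iterates tend to infinity. For every $L$, there is therefore an $n_0$ with $\mathbb P(X_{n_0}\ge L)\to1$.

*Retention.* Each likelihood ratio for goal 2 has mean one and is at most $C/y$. Hence $\mathbb E|W-N|\le C\sqrt{N/y}$. Episodes with original goal 2 have ratio one, so $\mathbb P(W<p_2N/2)\le e^{-cN}$ for large $N$. Separating this event,

$$q_2(b)\le(1-x)\,\mathbb E\big[\tfrac NW\,\mathbf 1\{W\ge p_2N/2\}\big]+Ne^{-cN}\le(1-x)\Big(1+\frac C{\sqrt{Ny}}\Big)+Ne^{-cN}.$$

Choose $\zeta>0$ with $(1+\zeta)R_2(b)<(1-\zeta)R_2(a)$. By (6), there is a $c_1>0$ such that $q_2(b)\le(1+\zeta)(1-x)$ for $n\le c_1N$ and large $N$. If $x\ge1/2$, then also $q_2(a)=1-q_2(b)\ge(1-\zeta)x$. In that case $\mathbb E_nD/\mathbb E_nI$ is bounded by a constant smaller than one.

Apply Lemma D.3(b) to $-X$ from time $n_0$, with $L$ large. With probability at least $1-\delta/2$, we obtain $x_n\ge1-\delta$ throughout $[n_0,c_1N]$.

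*Forgetting.* While $x>\delta$, (2) gives

$$\frac{\mathbb E_nI}{\mathbb E_nD}\le\frac{(p_2+Ny/\delta)R_2(a)}{(1-y)R_2(b)},\qquad\mathbb E_nD\ge c\,e^{-|X|}.$$

Let $n_1=\lceil C_1N\rceil$ with $C_1>c_1$ large. With probability tending to one, $Ny_n\le C/C_1$ for all $n\ge n_1$. The ratio above is then bounded by a constant smaller than one.

By (6), $X_{n_1}\le\log N+C$. By Lemma D.3(b), with probability at least $1-\delta/8$, the process stays below $\log N+C'$ until $x\le\delta$. By Lemma D.3(c), the expected time spent below that level before $x\le\delta$ is $O(N)$. Markov's inequality completes the proof. ∎

### A.4 Theorem 3.3

*Proof.* Fix $g$ and a best route $a^*$, and assume $R(a^*)>0$. Let $\lambda_n=\mathbb E_nU=\sum_aq(a)R(a)$.

We first show that $\limsup\lambda_n\ge p_gR(a^*)$ almost surely. For rational $\delta\in(0,1)$, consider the event that eventually $\lambda_n\le(1-\delta)p_gR(a^*)$. Apply Lemma D.3(a) to $-\theta(a^*)$, with $I=\beta\pi(a^*)U$, $D=\beta U(a^*)$, and $\varepsilon\le1$. Its hypothesis eventually holds because $q(a^*)\ge p_g\pi(a^*)$.

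By Lemma D.1, on this event $\theta(a^*)$ is bounded below and $\sum_ne^{(1-\varepsilon)\theta(a^*)}/Z<\infty$. Hence $\sum_n1/Z<\infty$. For every route, (4) gives

$$\Delta e^{-\theta(a)}\le e^{-\theta(a)}\big(e^{\beta\pi(a)}-1\big)\le(e^\beta-1)/Z.$$

All logits are therefore bounded below. By conservation they are also bounded above, which contradicts $\sum_n1/Z<\infty$.

Now suppose that $\pi^n\to\pi^\infty$. Let $a$ satisfy $R(a)>0$ and $\mu^\infty(a)>0$. We show that $\pi^\infty_g(a)=1$ almost surely, by excluding two cases.

If $\pi_g^\infty(a)=0$, then $\mathbb E_n\Delta\theta(a)\ge\beta(\mu(a)^NR(a)-\pi(a))$ is eventually bounded away from zero. By the martingale strong law, $\theta(a)$ grows linearly. So do the logits of routes with positive limiting probability, since they eventually exceed $\theta(a)$. The remaining logits are at least $-o(n)$ by (4). This contradicts conservation.

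If $0<\pi_g^\infty(a)<1$, consider the event that every episode takes $a$ and $U\ge R(a)/2$. Its conditional probability is at least $\mu(a)^NR(a)/2$, so it occurs infinitely often by Lemma D.2. Each occurrence increases the log-odds of $a$ by at least $\beta R(a)(1-\pi(a))/2$. This contradicts convergence.

Finally, $q(a')\le N\mu(a')\to0$ whenever $\mu^\infty(a')=0$. Therefore $\limsup\lambda_n\le\sum_a\pi^\infty_g(a)R(a)$. ∎

## B Weighted hindsight with several decisions

This appendix proves the results of Section 4. Let $x_g(s)=\pi_g(a\mid s)$, let $X_g(s)$ be its log-odds, and let $\bar x=\max_{g,s}x_g(s)$. We omit $s$ when it is fixed. By (4), $\Delta X_g=I_g-D_g$, where

$$I_g=2\beta_g(1-x_g)U_g(s,a),\qquad D_g=2\beta_gx_gU_g(s,b).$$

Let $m_g=2\beta_g\nu(s)Q_g(s,b)$. We call each choice of $a$ a *deviation*. Terms $o(1)$ tend to zero uniformly as $\bar x\to0$.

### B.1 Lemma B.1

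**Lemma B.1.** *Let $E_h$ be the event that the batch has exactly one deviation, made at $s$ in an episode with original goal $h$. Then*

$$\mathbb E_nD_g=(1+o(1))\,m_gx_g,\qquad\mathbb E_n[I_g\mathbf 1_{E_h}]=(1+o(1))\,m_gx_g\rho_g\,\frac{Np_h}{x_g/x_h+N-1}.$$

*The remaining contribution to $\mathbb E_nI_g$ is $O(\bar x^2)$.*

*Proof.* Each choice of $b$ multiplies a likelihood ratio by $1+o(1)$. With probability $1-O(\bar x)$ there is no deviation, and every weight is $(1+o(1))/N$. Since $U_g(s)\le1$, we obtain $\mathbb E_nU_g(s,b)=\nu(s)Q_g(s,b)+o(1)$.

The event $E_h$ has probability $(1+o(1))Np_h\nu(s)x_h$. Given this event, the deviating episode has expected subsequent return $(1+o(1))Q_g(s,a)$. All its subsequent weights are

$$(1+o(1))\frac{w}{w+N-1},\qquad w=x_g/x_h.\tag{7}$$

Multiplying these quantities gives the second formula. Outside $\bigcup_hE_h$, a nonzero $I_g$ requires two deviations, which has probability $O(\bar x^2)$. ∎

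### B.2 Lemma B.2

**Lemma B.2.** *Let $N\ge2$. Suppose that, at each decision state, the goals can be numbered so that*

$$\rho_k\Big(p_k+\frac N{N-1}\sum_{h>k}p_h\Big)<1\quad\text{for every }k.\tag{8}$$

*Then consensus has positive probability. It occurs almost surely on the event $\liminf_n\max_{g,s}X_g(s)<\infty$.*

*Proof.* In Lemma B.1, bound the terms with $h<k$ by $Cx_h$, and use (8) for the others. For small $\bar x$ and some $\delta>0$,

$$\mathbb E_nI_k\le(1-\delta)\mathbb E_nD_k+C\Big(\sum_{h<k}x_h+\bar x^2\Big).$$

Lemma D.3(a) and Young's inequality give

$$\mathbb E_n\Delta e^{\varepsilon X_k}\le-c\,x_k^{1+\varepsilon}+C\sum_{h<k}x_h^{1+\varepsilon}+C\bar x^{2+2\varepsilon}.$$

Let $F=\sum_s\sum_k\zeta^ke^{\varepsilon X_k(s)}$, using the numbering chosen at each state. For small $\zeta>0$, there is an $x_*>0$ such that $\mathbb E_n\Delta F\le-c\,\bar x^{1+\varepsilon}$ whenever $\bar x\le x_*$.

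Leaving this region requires $F\ge\zeta^Kx_*^\varepsilon$. If $F$ starts below half this value, the supermartingale maximal inequality shows that the process never leaves with probability at least $1/2$. In that case, Lemma D.1 gives consensus.

For each $(g,s)$, some trajectory without deviations visits $s$ and later rewards $g$. A batch of $N$ copies of this trajectory decreases $X_g(s)$ by at least $c\,x_g(s)$, and increases no log-odds. From any point with $\max X\le L$, a bounded number of such batches makes $F$ as small as required above. The conditional probability of consensus from such a point is therefore at least some $c(L)>0$. Lévy's zero-one law gives the second claim. ∎

### B.3 Theorem 4.1

*Proof.* (1) Number the goals by increasing $\rho_g$. The left side of (8) is at most $\kappa N/(N-1)<1$, so Lemma B.2 applies.

(2) Choose $s$, $\mathcal C$, and $\delta\in(0,1]$ such that $\rho_g\sum_{h\in\mathcal C}p_h\ge(1+\delta)^3$ for all $g\in\mathcal C$. Choose $\gamma>1$ such that $K(1+\delta)^{1-\gamma}\le\delta/2$. Assume that $\alpha/N$ is small enough for $1-3\gamma\alpha/N\ge1/(1+\delta)$.

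Let $x_{\min}=\min_{h\in\mathcal C}x_h$, and consider $g\in\mathcal C$ with $x_g\le(1+\delta)x_{\min}$. For $h\in\mathcal C$ and small $\bar x$, (7) gives $I_g\le6\alpha/N$ on $E_h$. Thus $1-e^{-\gamma I_g}\ge\gamma I_g/(1+\delta)$ on $E_h$. Also $N/(x_g/x_h+N-1)\ge1/(1+\delta)$. By Lemma B.1,

$$\mathbb E_n[1-e^{-\gamma I_g}]\ge(1+\delta+o(1))\,\gamma m_gx_g.$$

For every goal, $D_g\le2\alpha x_g$, so $\mathbb E_n[e^{\gamma D_g}-1]=(1+o(1))\gamma m_gx_g$. We now use

$$e^{A-A'}-1\le(e^A-1)-(1-e^{-A'})\qquad(A,A'\ge0).\tag{9}$$

Let $F=\sum_{g\in\mathcal C}e^{-\gamma X_g}/m_g$. The goals with $x_g\le(1+\delta)x_{\min}$ contribute negative drift, and one of them attains $x_{\min}$. Each other goal contributes at most $(1+o(1))\gamma x_g^{1-\gamma}$. Hence

$$\mathbb E_n\Delta F\le\gamma x_{\min}^{1-\gamma}\big[-\delta+K(1+\delta)^{1-\gamma}+o(1)\big]\le0$$

for small $\bar x$. By Lemma D.1, $F$ has a finite limit almost surely on the event of consensus. But consensus implies $F\to\infty$.

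(3) Let $Y=\sum_gp_gX_g/m_g$. Then $\Delta Y=I-D$, where $I$ and $D$ are the corresponding combinations of $I_g$ and $D_g$. For $N=1$, Lemma B.1 gives

$$\mathbb E_nI\ge(1+o(1))\Big(\sum_gp_g\rho_g\Big)\sum_hp_hx_h,\qquad\mathbb E_nD=(1+o(1))\sum_hp_hx_h.$$

By Lemma D.3(a), $e^{-\varepsilon Y}$ has nonpositive drift for small $\bar x$. Conclude as in (2). ∎

### B.4 Theorem 4.2

*Proof.* The agent starts at $s_1$, and the decision states are $s_1,\dots,s_H$. Reaching $s_{H+1}$ achieves goal 2. At $s_t$, action $a$ leads to $s_{t+1}$. Action $b$ leads to $s_{t+1}$ with probability $u$, achieves goal 1 with probability $z_t=(1-u)\zeta^{t-1}$, and otherwise leads to a sink. Achieving a goal gives reward $1/H$ once, after which the agent moves to the sink.

Always choosing $a$ reaches goal 2 surely, and always choosing $b$ reaches it with probability $u^H$. For $\zeta<1/3$, we have $\sum_{t'>t}z_{t'}\le2\zeta z_t$. Thus $\rho_1\le2\zeta$ and $\rho_2=1/u$, and (8) holds for every $N\ge2$. By Lemma B.2, it remains to show that $\liminf\max X<\infty$ almost surely.

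Let $O_g(s)=e^{X_g(s)}$. In the next two paragraphs, constants depend only on $H$, $u$, and $\alpha_{\max}$. By (9), $\Delta O\le O\cdot(CI-cD)$.

The weights at time $t'+1$ sum to one and are determined before the transitions from time $t'$. Hence $\mathbb E_nU_1(s_t,a)\le\sum_{t'>t}z_{t'}\le2\zeta z_t$. With probability at least $u^{t-1}(1-x_1(s_t))z_t/2$, a given episode has original goal 1 and achieves it directly from $s_t$. By Jensen's inequality, its expected weight is then at least $1/N$. Hence $\mathbb E_nU_1(s_t,b)\ge c\,(1-x_1(s_t))z_t$.

Consequently, $F_1=\sum_tO_1(s_t)/(\alpha z_t)$ satisfies

$$\mathbb E_n\Delta F_1\le C_0\zeta-c_0\sum_tx_1(s_t)^2.$$

Fix $\zeta<1/3$ with $C_0\zeta\le c_0/8$. This drift is always at most $c_0/8$. It is at most $-c_0/8$ if some $x_1(s_t)\ge1/2$.

Constants may now depend on all parameters. The function $F_2=\sum_tO_2(s_t)$ always has drift at most $C$. Suppose that every $x_1(s_t)<1/2$. With probability at least $c$, all episodes have original goal 1 and reach $s_{H+1}$ without deviating. Thus $\mathbb E_nD_2(s_t)\ge c\,x_2(s_t)$. Since $xO\ge O-1$, we obtain $\mathbb E_n\Delta F_2\le C-cF_2$ in this case.

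For small $\zeta'>0$, the nonnegative function $F_1+\zeta'F_2$ therefore has drift at most $-c_0/16$ outside a set on which all odds are bounded. By Lemma D.1, this set is visited infinitely often. ∎

## C Unbiased hindsight

This appendix proves Theorem 5.1. We use $x,y,X,\Lambda$ from (5), and write $v=x(1-x)$ and $B=2\beta_2$. Note that $e^{-|X|}/4\le v\le e^{-|X|}$.

Let $N_{ga}$ and $N_{gb}$ count the episodes with original goal $g$ on each route. By (4),

$$\Delta\Lambda=\frac{2\beta_1R_1(b)}N\,y\Big(N_{1b}+N_{2b}\frac{1-y}{1-x}\Big),\qquad\Delta X=I-D+BR_2(a)\frac vy\frac{N_{1a}}N,\tag{10}$$

where

$$I=BR_2(a)(1-x)\frac{N_{2a}}N,\qquad D=BR_2(b)\frac xN\Big(N_{2b}+N_{1b}\frac{1-x}{1-y}\Big).$$

Since $y$ never increases, $I$ and $D$ are bounded, and $y\le e^{-\Lambda}\le Cy$. Direct computation gives

$$\mathbb E_nI=Bp_2R_2(a)v,\qquad\mathbb E_nD=BR_2(b)v,\qquad\mathbb E_n\Delta X\le Bv,\qquad\mathbb E_n\Delta\Lambda\le Cy.\tag{11}$$

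We also have

$$\Delta\Lambda_n\ge h_n:=c\,y_n\mathbf 1\{N_{1b}\ge1\},\qquad\mathbb E_nh_n\ge c'y_n.\tag{12}$$

Call a batch a *jump* if $N_{1a}\ge1$. Its conditional probability lies between $p_1y$ and $Ny$.

### C.1 Theorem 5.1, first part

*Proof.* The last term of $\Delta X$ in (10) is nonnegative. By (11) and Lemma D.3(a), with $I$ and $D$ exchanged,

$$\mathbb E_n\Delta e^{-\varepsilon X}\le-c\,e^{-\varepsilon X}v.$$

By Lemma D.1, $e^{-\varepsilon X}$ has a finite limit and $\sum_ne^{-\varepsilon X}v<\infty$. The limit must be zero. ∎

The estimator without hindsight has $\omega^g_{i,t}=\mathbf 1\{G^i=g\}/(Np_g)$. Its increments are differences of bounded nonnegative terms with means $BR_2(a)v$ and $BR_2(b)v$. The same argument gives $x_n\to1$ whenever $R_2(a)>R_2(b)$.

From now on, assume that $p_2R_2(a)<R_2(b)$.

### C.2 Lemma C.1

For a finite stopping time $\tau$, let $\sigma\ge\tau$ be the index of the next jump. Define

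$$M=\max_{\tau\le n\le\sigma+1}\sum_{i=\tau}^{n-1}(I_i-D_i),\qquad L=\Lambda_{\sigma+1}-\Lambda_\tau,\qquad J=v_\sigma/y_\sigma.$$

The last term of $\Delta X_\sigma$ in (10) is at most $BJ$.

**Lemma C.1.** *Almost surely, $\sigma<\infty$. Conditionally on the past at $\tau$, for all $t>0$,*

$$\mathbb P(M\ge t)\le e^{-ct},\qquad\mathbb EL\le C,\qquad\mathbb P(J\ge t)\le C/t.$$

*Proof.* A jump has conditional probability at least $p_1y$, so $\mathbb E\sum_{n=\tau}^\sigma y_n\le1/p_1$. By (11), $\mathbb EL\le C$. If $\sigma=\infty$, both this sum and the total increase of $\Lambda$ would be finite, which is impossible.

By (11), Lemma D.3 applies to $X_\tau+\sum(I_i-D_i)$ until time $\sigma+1$. This process agrees with $X$ through time $\sigma$. We obtain the bound on $M$, and also

$$\mathbb E\,\#\{n\in[\tau,\sigma]:v_n\ge z\}\le C/z\qquad(z>0).\tag{13}$$

Next,

$$\mathbb P(J\ge t)\le N\,\mathbb E\sum_{n=\tau}^\sigma y_n\mathbf 1\{v_n\ge ty_n\}.$$

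Divide $[\tau,\sigma]$ into phases on which $\lfloor\Lambda\rfloor$ is constant. There are at most $L+2$ phases. In a phase that starts at $y=y_*$, we have $y\in[y_*/e,y_*]$. Applying (13) at its start shows that its conditional expected contribution is at most $C/t$. Summing over phases gives $\mathbb P(J\ge t)\le C(\mathbb EL+2)/t$. ∎

Let $\sigma_1<\sigma_2<\cdots$ be the indices of all jumps, and let $\sigma_0=-1$. Let $M_j,L_j,J_j$ be the variables above for $\tau=\sigma_{j-1}+1$.

### C.3 Lemma C.2

The following lemma gains a logarithmic factor over Lemma C.1 when goal 2 already favors the corridor.

**Lemma C.2.** *There is a constant $C_1$ such that $x_{\sigma_j}\le1/2$ implies*

$$X_{\sigma_j+1}+\Lambda_{\sigma_j+1}\le C_1(1+J_j).\tag{14}$$

*Moreover, for $t\ge2$,*

$$\mathbb P(x_{\sigma_j}\le1/2,\ J_{j+1}\ge t)\le\frac C{t\log t}.$$

*Proof.* If $x\le1/2$ at time $\sigma_j$, then $e^X\le4v=4J_jy\le4J_je^{-\Lambda}$. By (10), this batch increases $\Lambda$ by at most $C$, and $X$ by at most $C+BJ_j$. This proves (14).

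On the same event, for $\sigma_j<n\le\sigma_{j+1}$,

$$\log(v_n/y_n)\le X_n+\Lambda_n+C\le C(1+J_j)+M_{j+1}+L_{j+1}.$$

By Lemma C.1, the right side reaches $\log t$ with probability at most $C/\log t$. For $J_{j+1}\ge t$ to hold, $v_n/y_n$ must reach $t$ in this interval. Applying Lemma C.1 at the first such time gives the further factor $C/t$. ∎

### C.4 Lemma C.3

Let $j(n)$ be the number of jumps before time $n$. Call $n$ *low* if $X_n\le-\Lambda_{\sigma_{j(n)}+1}$. Let $\tau_k$ be the first low time after $\sigma_k$.

**Lemma C.3.** *For every $\eta>0$, $\ \mathbb P(\tau_k<\infty,\ j(\tau_k)\le k^{1+2\eta})\to1$ as $k\to\infty$.*

*Proof.* Let $Y=X-\Lambda$. By (11), $\mathbb E_n\Delta X\le Ce^{-Y}y$. Fix $L_*>0$ such that this is at most $c'y/2$ when $Y>L_*$, where $c'$ is the constant in (12).

*Returning below $L_*$.* Start at a stopping time $\tau$, and let $\tau'\ge\tau$ be the first time with $Y\le L_*$. The process $Y_\tau+\sum_{i=\tau}^{n-1}(\Delta X_i-h_i)$ dominates $Y_n$. Its increments are bounded below, and have conditional mean at most $-c'y_n/2$ before $\tau'$. Optional stopping gives

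$$\mathbb E_\tau\sum_{\tau\le n<\tau'}y_n\le C(1+Y_\tau^+).$$

The expected number of jumps in $[\tau,\tau')$ is therefore at most $C(1+Y_\tau^+)$. In particular, $\tau'<\infty$.

*Reaching a low time.* Suppose that $Y\le L_*$, and denote the current values of $\Lambda$ and $y$ by $\Lambda_*$ and $y_*$. Consider the modified process in which each subsequent batch is conditioned not to be a jump. This multiplies both $\mathbb E_nI$ and $\mathbb E_nD$ by $1/(1-p_1y)$, so Lemma D.3 applies to $X$.

With probability at least $3/4$, the modified process stays below $\Lambda_*+C$. Its expected time in $[-\Lambda_*,\Lambda_*+C]$ is at most $C/y_*$. Hence, with probability at least $1/2$, it falls below $-\Lambda_*$ within $m=\lceil C'/y_*\rceil$ steps.

Under the original process, each path of $m$ steps without jumps has at least $(1-p_1y_*)^{Nm}\ge c$ times its modified probability. Thus a low time occurs no later than the next jump with probability at least $c$.

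*Repeating the attempt.* If this attempt fails, then $Y\le L_*+M+BJ$ just after the jump. We wait until $Y\le L_*$ and try again. The number of attempts is dominated by a geometric variable. By Lemma C.1 and the first step, the number of jumps between attempts has a conditional tail that tends to zero uniformly. The number of jumps from the first attempt to a low time is therefore bounded in probability, uniformly in the starting point.

Finally,

$$Y_{\sigma_k+1}\le Y_0+\sum_{j\le k}(M_j+BJ_j).$$

Each summand has tail at most $C/t$. The probability that any exceeds $k^{1+\eta}$ is $O(k^{-\eta})$, and the sum of the summands truncated at that level has mean $O(k\log k)$. Hence $Y_{\sigma_k+1}\le k^{1+\eta}$ with probability tending to one. On this event, the first attempt starts after $O(k^{1+\eta})$ further jumps in expectation. Markov's inequality completes the proof. ∎

### C.5 Theorem 5.1, second part

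*Proof.* We first relate time to the number of jumps. By (12), $\Delta e^\Lambda\ge c\,\mathbf 1\{N_{1b}\ge1\}$. There are infinitely many jumps, so $\sum_ny_n=\infty$. By Lemma D.2, almost surely for all large $n$,

$$e^{\Lambda_n}\ge cn,\qquad j(n)\le2N\sum_{i<n}y_i\le C\min(\Lambda_n,\log n).\tag{15}$$

In particular, there is a constant $c_1>0$ such that almost surely $\Lambda_{\sigma_j+1}\ge c_1j$ for all large $j$.

Fix $\eta\in(0,1/4)$. Let $\ell=\log n$, $k=\lfloor\ell^{1-3\eta}\rfloor$, and $k'=\lfloor\ell^{1+\eta}\rfloor$. Lemma C.1 gives $\mathbb E[\Lambda_{\sigma_j+1}-\Lambda_0]\le Cj$. Together with (15) and Markov's inequality, this shows that $\ell^{1-\eta}<j(n)\le k'$ with probability tending to one. Since $k^{1+2\eta}\le\ell^{1-\eta}$, Lemma C.3 gives

$$\mathbb P(\tau_k<n\le\sigma_{k'+1})\to1.\tag{16}$$

Let $c_2=c_1/(4C_1)$, and consider the following events.

1. $\Lambda_{\sigma_j+1}\ge c_1j$ and $M_{j+1}\le c_1j/4$ for all $j\ge k$.
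2. The variables of Lemma C.1 for $\tau=\tau_k$ satisfy $M\le c_1k/4$ and $J\le c_2k$.
3. No $j\in[k,k']$ has both $x_{\sigma_j}\le1/2$ and $J_{j+1}>c_2j$.

The first two have probability tending to one. By Lemma C.2, the third fails with probability at most

$$\sum_{j=k}^{k'}\frac C{j\log j}=C\log\frac{1+\eta}{1-3\eta}+o(1),\tag{17}$$

where $C$ does not depend on $\eta$.

Suppose that all three events hold and that $k$ is large. Then $X_{\tau_k}\le-c_1k$, and $X\le-3c_1k/4$ through the time $\sigma_j$ of the next jump. This jump satisfies

$$x_{\sigma_j}\le1/2,\qquad J_j\le c_2j.\tag{18}$$

Whenever (18) holds for some $j\in[k,k']$, (14) gives

$$X_{\sigma_j+1}\le-c_1j+C_1+c_1j/4\le-c_1j/2.$$

By the first event, $X\le-c_1j/4$ through time $\sigma_{j+1}$. By the third event, (18) then holds for $j+1$. By induction, $X\le-c_1k/4$ throughout $[\tau_k,\sigma_{k'+1}]$.

Combining this with (16) and (17), for every $\delta>0$,

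$$\limsup_{n\to\infty}\mathbb P(x_n>\delta)\le C\log\frac{1+\eta}{1-3\eta}.$$

Letting $\eta\to0$ completes the proof. ∎

## D Fundamental results

This appendix states two classical results and proves a drift estimate.

### D.1 Lemma D.1

**Lemma D.1** (Robbins and Siegmund, 1971). *Let $F_n,\xi_n,\xi_n'$ be nonnegative adapted processes with $\mathbb E_nF_{n+1}\le F_n+\xi_n-\xi'_n$. Almost surely on $\{\sum_n\xi_n<\infty\}$, $F_n$ has a finite limit and $\sum_n\xi'_n<\infty$.*

The conclusion also holds when the inequality fails for only finitely many $n$, since the finite excess may be included in $\xi_n$.

### D.2 Lemma D.2

**Lemma D.2** (Freedman, 1973). *Let $V_n$ be nonnegative, uniformly bounded, and determined by batches $0,\dots,n$. Almost surely, $\sum_nV_n$ diverges if and only if $\sum_n\mathbb E_nV_n$ diverges. In that case, the ratio of their partial sums tends to one.*

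### D.3 Lemma D.3

The following estimate uses the standard method of exponential supermartingales (see Hajek, 1982).

**Lemma D.3.** *Let $\Delta X_n=I_n-D_n$, where $I_n,D_n\in[0,B_0]$ are determined by batches $0,\dots,n$. Let $\delta\in(0,1)$ and $0<\varepsilon\le\delta/(4B_0)$.*

*(a) If $\mathbb E_nI_n\le(1-\delta)\mathbb E_nD_n+d$ with $d\ge0$, then*

$$\mathbb E_ne^{\varepsilon\Delta X_n}\le1-\frac{\varepsilon\delta}2\,\mathbb E_nD_n+2\varepsilon d.$$

*(b) Suppose that this hypothesis holds with $d=0$ for $\tau\le n<\tau'$, where $\tau\le\tau'$ are stopping times. Conditionally on the past at $\tau$,*

$$\mathbb P\Big(\sup_{\tau\le n\le\tau'}(X_n-X_\tau)\ge t\Big)\le e^{-\varepsilon t}.$$

*(c) If also $\mathbb E_nD_n\ge c\,e^{-|X_n|}$ for $\tau\le n<\tau'$, then, for $L\ge0$,*

$$\mathbb E_\tau\#\{n\in[\tau,\tau'):|X_n|\le L\}\le Ce^L,$$

*where $C$ depends only on $B_0$, $\delta$, and $c$.*

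*Proof.* Use $e^z\le1+z+z^2$ for $|z|\le1$, and $(I-D)^2\le B_0(I+D)$. Then

$$\mathbb E_ne^{\varepsilon\Delta X}\le1+\varepsilon(1+\varepsilon B_0)\mathbb E_nI-\varepsilon(1-\varepsilon B_0)\mathbb E_nD,$$

which gives (a). Part (b) is the maximal inequality for the stopped supermartingale $e^{\varepsilon(X_n-X_\tau)}$.

For (c), take $\varepsilon=\delta/(4B_0)$ and fix an integer $i$. Let $\tau''$ be the first time in $[\tau,\tau')$ with $X\in[i,i+1)$, if there is one. Summing (a) from this time gives

$$\frac{\varepsilon\delta}2\,\mathbb E_{\tau''}\sum_{\tau''\le n<\tau'}e^{\varepsilon(X_n-X_{\tau''})}\,\mathbb E_nD_n\le1.$$

Each visit to $[i,i+1)$ contributes at least $c\,e^{-\varepsilon-1-|i|}$ to the sum. The expected number of visits is therefore at most $Ce^{|i|}$. Summing over $|i|\le L+1$ gives the result. ∎
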